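# Dropping transitivity: consecutive ones augmentation and interval completion reduce exactly to odd cycle transversal

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic linear ordering problem differs from unconstrained binary quadratic programming only by its transitivity equations. We show that transitivity can be dropped without changing the optimum whenever the objective is a nonnegatively weighted sum, over the items, of fixed supermodular functions of their predecessors and successors. It follows that consecutive ones augmentation and interval completion, with unit or product costs, reduce to odd cycle transversal with exactly the same optimal value. Both problems thus have randomized $O(\sqrt{\log N})$-approximation algorithms for the cost of the *added* entries or edges, where $N$ is the input size. For unit costs, both have randomized polynomial kernels. For product costs, an asymptotically better ratio would carry over to odd cycle transversal. For costs that are sums of two products, consecutive ones augmentation has no finite approximation ratio unless P = NP.

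**Keywords** Linear ordering · Binary quadratic programming · Triangle inequalities · Consecutive ones · Interval completion · Approximation · Kernelization

## 1 Introduction

An ordering of the items $[n]:=\{1,\dots,n\}$ decides, for every pair of items, which one comes first. In the quadratic linear ordering problem (QLOP), the objective is a quadratic function of these decisions. If they need not be transitive, they describe a tournament, and one obtains an unconstrained binary quadratic program. Mallach [1] determined which triangle inequalities of the unconstrained problem remain facets once transitivity is imposed. We ask the complementary question: for which objectives does transitivity matter at all?

The answer bears on two classical NP-hard problems [2].

* In *consecutive ones augmentation* (COA), zeros of a binary matrix are changed to ones until the columns can be ordered so that the ones of every row are consecutive. With two ones per row and suitable costs, this is single-row facility layout, a principal application of the QLOP.
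* In *interval completion* (IC), edges are added to a graph until it is an interval graph. Equivalently, one minimizes the number of zeros stored in the profile of a sparse symmetric matrix.

Both problems count only what is added. The known polylogarithmic guarantees concern the total size of the completed object, which says little when few changes suffice. To our knowledge, no polylogarithmic ratio was known for the number of changes in either problem. Whether IC has a polynomial kernel is also a long-standing question [3, 4].

We show that transitivity is redundant for a class of supermodular objectives (Theorem 2). For unit costs, and more generally for the product costs defined below, the optimum of COA or IC therefore *equals* that of an explicit odd cycle transversal instance (Theorems 3 and 4). This gives randomized $O(\sqrt{\log N})$-approximations and, for unit costs, randomized polynomial kernels (Theorem 5). For COA with product costs, the triangle inequalities without any transitivity equation yield a bound within $O(\log n)$ of the optimum (Theorem 6). Two further reductions show the limits of these results (Theorems 7 and 8).

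Section 2 defines the problems and reviews earlier work. Section 3 introduces a pivot operation and two signed graphs. The results are proved in Sect. 4, and Sect. 5 concludes.

## 2 Related work

For $i<j$, let the binary variable $x_{ij}$ indicate that $i$ precedes $j$. For distinct such pairs $p,q$, let $y_{pq}$ represent $x_px_q$, and put
$$\rho(p,q):=x_p+x_q-2y_{pq}.$$
At binary points, this indicates that the two decisions differ. We extend $\rho$ symmetrically to all ordered pairs by $\rho(p,p)=0$ and $\rho(\bar p,q)=1-\rho(p,q)$, where $\bar p$ is the reverse of $p$. The standard linearization inequalities imply $0\le\rho\le1$, and the triangle inequalities then read
$$\rho(p,q)\le\rho(p,c)+\rho(c,q)\qquad\text{for all ordered pairs }p,q,c.\tag{1}$$

The vertices of the Boolean quadric polytope $P_{\rm BQP}$ in these variables are the tournaments on $[n]$. Buchheim, Wiegele and Zheng [5] showed that the QLOP polytope $P_{\rm QLO}$ is the face given by
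$$\rho(ik,jk)+\rho(ij,kj)+\rho(ji,ki)=1\qquad\text{for all distinct }i,j,k.\tag{2}$$

An instance of COA is a binary matrix $M$ with column set $[n]$. Let $S_r$ be the set of columns in which row $r$ has a one. We discard empty rows. Changing the zero $(r,z)$ costs $w_r\ell_z$. An instance of IC is a graph $G$ on $[n]$, and adding the edge $uv$ costs $\ell_u\ell_v$. All weights are nonnegative rationals in binary encoding. We call these *product costs*. The classical problems have unit weights.

Heuristics for COA were analysed by Veldhorst [6], and Christof, Oswald and Reinelt [7] related consecutive ones to betweenness models. The total number of edges of an interval supergraph can be approximated within $O(\log n)$ [8] and within $O(\sqrt{\log n}\log\log n)$ [9]. With $k$ added edges, IC is fixed-parameter tractable [10] and solvable in time $k^{O(\sqrt k)}n^{O(1)}$ [3]. Instances of optimum zero have characterizations by odd cycles and invertible pairs [11, 12]. Theorems 3 and 4 extend such characterizations to every optimal value.

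Two lines of work are closest to Theorem 2.

* Ambühl and Mastrolilli [13], building on Correa and Schulz [14], proved that single-machine scheduling with precedence constraints is a vertex cover problem. Their result implies the case of Theorem 2 in which $g=0$ and $f$ is a nonnegative combination of the functions $\chi_S$ of Sect. 3. It could replace Theorem 2 in the proof of Theorem 4.
* Janfaza and Qaempanah [15] proved that transitivity is redundant for minimum linear arrangement, and deduced an $O(\sqrt{\log n})$-approximation through Min UnCut. Their argument covers COA with two ones per row and unit column weights. They use the pivoting of Ailon, Charikar and Newman [16], and report an independent proof of the redundancy by Denktaş that uses repeated single pivots.

We adopt this pivot operation and the strategy of [15]. Our contributions are the supermodular theorem and the identification of COA and IC with odd cycle transversal, together with its consequences.

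An *odd cycle transversal* of a graph is a vertex set whose removal leaves a bipartite graph. We rely on the following algorithms.

**Theorem 1** *Consider odd cycle transversal in graphs with $N$ vertices.*

(a) [17] *For nonnegative rational vertex costs, there is a randomized polynomial-time $O(\sqrt{\log N})$-approximation.*

(b) [18] *For unit costs and budget $k$, a randomized polynomial-time algorithm produces an instance of size $k^{O(1)}$ that is equivalent to the input with probability at least $2/3$.*

(c) [19] *For unit costs and budget $k$, the problem is solvable in time $2.3146^kN^{O(1)}$.*

The result of [17] is stated for Min 2CNF Deletion, and (a) follows by a standard encoding. Give each vertex $v$ a clause $a_v\vee b_v$ with its cost, and each edge $uv$ the mandatory clauses $\neg a_u\vee\neg a_v$ and $\neg b_u\vee\neg b_v$. To remove the weights, guess the largest cost $c^*$ in an optimal solution, make costlier clauses mandatory, and round the other costs up to multiples of $c^*/N$. This loses a factor of at most two. Polynomially many copies of each clause then replace the weights and enforce the mandatory clauses.

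## 3 Preparations

A set function $f$ is *supermodular* if $f(A\cap A')+f(A\cup A')\ge f(A)+f(A')$ for all $A,A'$. For a fixed set $S$, let $\chi_S(A)=1$ if $S\subseteq A$, and $\chi_S(A)=0$ otherwise. Each $\chi_S$ is supermodular, and so is every nonnegative combination of such functions.

In a tournament $T$, write $N^-(v)$ and $N^+(v)$ for the in- and out-neighbours of $v$. We identify linear orderings with transitive tournaments. For a vertex $p$, the tournament $T^p$ arises by reversing every arc from $N^+(p)$ to $N^-(p)$.

**Observation 1** *Let $B$ be a strong component of $T$ with $|B|>1$, and let $p\in B$. Then $T^p$ differs from $T$ only inside $B$ and has more strong components. The neighbourhoods of $p$ are unchanged. Those of $v\ne p$ become:*

| Arc in $T$ | In-neighbours of $v$ in $T^p$ | Out-neighbours of $v$ in $T^p$ |
|---|---|---|
| $v\to p$ | $N^-(v)\cap N^-(p)$ | $N^+(v)\cup N^+(p)$ |
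| $p\to v$ | $N^-(v)\cup N^-(p)$ | $N^+(v)\cap N^+(p)$ |

Indeed, every reversed arc forms a directed triangle with $p$ and hence lies in $B$. No components are merged, and $\{p\}$ becomes a component. The table follows from the definition.

A *signed graph* $\Sigma$ has positive and negative edges, possibly both between the same two vertices. A vertex set $D$ is *balanced* if its members can be labelled $+$ or $-$ so that, within $D$, positive edges join equal labels and negative edges join different labels. Given vertex costs, let $\tau(\Sigma)$ be the least cost of the complement of a balanced set.

**Observation 2** *Computing $\tau(\Sigma)$ is an odd cycle transversal problem with the same optimum. Solutions transfer without an increase in cost, and unit costs remain unit costs.*

To see this, subdivide each positive edge by a vertex that has the cost of one of its ends, and forget the signs. A subdividing vertex in a transversal can be replaced by that end.

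We associate a signed graph with each of our problems.

**The graph $\Sigma(M)$.** Its vertices are the zeros of $M$, with their costs.

* Distinct zeros $(r,z)$ and $(r',z)$ are joined positively if $S_r\cap S_{r'}\ne\emptyset$.
* Zeros $(r,z)$ and $(r',z')$ are joined negatively if $z\in S_{r'}$ and $z'\in S_r$.

**The graph $\Sigma(G)$.** Its vertices are the non-edges of $G$, with their costs. Write $N_G[u]$ for the closed neighbourhood of $u$. Orientations $(u,v)$ and $(u',v')$ of two different non-edges are *linked* if
$$u'\in N_G[u]\quad\text{and}\quad v'\in N_G[v].$$
Each link gives an edge between the two non-edges. It is positive if $u-v$ and $u'-v'$ have the same sign, and negative otherwise. Thus a set $D$ of non-edges is balanced exactly if it can be oriented so that, of any two linked orientations of members of $D$, both or neither are chosen.

## 4 Redundancy of transitivity and its consequences

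For set functions $f,g$ on $[n]$ and weights $\ell_v\ge0$, define
$$F(T):=\sum_{v\in[n]}\ell_v\Big(f\big(N^-(v)\big)+g\big(N^+(v)\big)\Big).\tag{3}$$

**Theorem 2** *If $f$ and $g$ are supermodular, then for every tournament $T$ there is a linear ordering $\pi$ with $F(\pi)\ge F(T)$. It can be found deterministically in polynomial time, given value oracles for $f$ and $g$.*

**Proof** Suppose that $T$ has a strong component $B$ with $|B|>1$, and consider
$$\Delta:=\sum_{p\in B}\ell_p\big(F(T^p)-F(T)\big).$$
By Observation 1, pivoting at $p$ changes only the terms of (3) with $v\in B\setminus\{p\}$. We group these changes by the arcs $u\to v$ inside $B$. Such an arc receives the change of the term of $u$ under pivot $v$ and the change of the term of $v$ under pivot $u$. Both carry the factor $\ell_u\ell_v$. Their sum is $\ell_u\ell_v$ times
$$
\begin{aligned}
&f\big(N^-(u)\cap N^-(v)\big)+f\big(N^-(u)\cup N^-(v)\big)-f\big(N^-(u)\big)-f\big(N^-(v)\big)\\
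{}+{}&g\big(N^+(u)\cup N^+(v)\big)+g\big(N^+(u)\cap N^+(v)\big)-g\big(N^+(u)\big)-g\big(N^+(v)\big).
\end{aligned}
$$
Both lines are nonnegative by supermodularity, so $\Delta\ge0$.

If some weight in $B$ is positive, it follows that $F(T^p)\ge F(T)$ for some $p\in B$. If all weights in $B$ vanish, every pivot in $B$ leaves $F$ unchanged. In either case, we can increase the number of strong components without decreasing $F$. After fewer than $n$ steps, all components are singletons and the tournament is transitive. $\square$

The proof gives the following procedure, which evaluates $f$ and $g$ at $O(n^3)$ sets.

**Algorithm 1** Conversion of a tournament into an ordering

1. While $T$ has a strong component $B$ with $|B|>1$, choose $p\in B$ maximizing $F(T^p)$ and replace $T$ by $T^p$.
2. Return the ordering given by $T$.

We apply this first to matrices. A zero $(r,z)$ is *outer* in a tournament on the columns if $S_r\subseteq N^-(z)$ or $S_r\subseteq N^+(z)$. Otherwise it is *inner*. In a linear ordering, the inner zeros are exactly those that must be changed.

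**Theorem 3** *For product costs, the optimum of COA on $M$ equals $\tau(\Sigma(M))$. From any balanced set $D$, one obtains in polynomial time an augmentation that costs no more than the zeros outside $D$.*

**Proof** Let the label $+$ on a zero $(r,z)$ *demand* the arcs $s\to z$ for all $s\in S_r$. Let the label $-$ demand their reverses. Two distinct zeros make demands on a common pair of columns in exactly two situations:

* They are $(r,z)$ and $(r',z)$, and the pair is $\{s,z\}$ with $s\in S_r\cap S_{r'}$. The demands agree exactly if the labels are equal.
* They are $(r,z)$ and $(r',z')$ with $z'\in S_r$ and $z\in S_{r'}$, and the pair is $\{z,z'\}$. The demands agree exactly if the labels differ.

These are the edges of $\Sigma(M)$. Hence $D$ is balanced if and only if all its members are outer in some tournament. In particular, the zeros left unchanged by an augmentation are balanced, so the optimum is at least $\tau(\Sigma(M))$.

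Conversely, let $D$ be balanced. Compute a valid labelling, and extend its demands arbitrarily to a tournament $T$. Put
$$f=g=\sum_r w_r\chi_{S_r}.$$
If $z\in S_r$, neither neighbourhood of $z$ contains $S_r$. If $z\notin S_r$, at most one does, because $S_r\ne\emptyset$. Therefore $F$ is the total cost of the outer zeros, and $F(T)$ is at least the cost of $D$. Theorem 2 gives an ordering whose outer zeros cost at least as much. Its inner zeros consequently cost no more than the zeros outside $D$. $\square$

Algorithm 1 may exchange the zeros in $D$ for others. Only their total cost is preserved. This freedom is essential: Theorem 8 below shows that deciding whether a prescribed set of zeros can be kept is NP-complete.

In single-row facility layout, items have lengths $\ell_i$ and pairs have weights $w_{ij}$. Up to the constant $\sum_{i<j}w_{ij}(\ell_i+\ell_j)/2$, the objective is
$$\sum_{i<j}w_{ij}\sum_{k\ne i,j}\ell_k\,\rho(ik,jk).\tag{4}$$
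At a tournament, this is the cost of the inner zeros of the matrix with rows $\{i,j\}$. The preceding proof thus gives the following.

**Corollary 1** *For nonnegative lengths and weights, the minima of (4) over $P_{\rm QLO}$ and over $P_{\rm BQP}$ coincide. The equations (2) can be omitted from the integer formulation without changing its optimal value.*

We turn to graphs.

**Theorem 4** *For product costs, the optimum of IC on $G$ equals $\tau(\Sigma(G))$. From any balanced set $D$, one obtains in polynomial time an interval completion that costs no more than the non-edges outside $D$.*

**Proof** Let intervals $I_v$ represent a supergraph of $G$, and orient its non-edges from left to right. Suppose that $I_u$ lies left of $I_v$, that $(u,v)$ is linked to $(u',v')$, and that $I_{u'}$ and $I_{v'}$ are disjoint. Since $I_{u'}$ meets $I_u$ and $I_{v'}$ meets $I_v$, the interval $I_{u'}$ lies left of $I_{v'}$. The non-edges of the supergraph are therefore balanced, and the optimum is at least $\tau(\Sigma(G))$.

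Conversely, let $D$ be balanced, with a valid orientation $\vec D$. Each $(u,v)\in\vec D$ demands the arcs $s\to v$ for all $s\in N_G[u]$. None of these is a loop, because $v\notin N_G[u]$.

Suppose that $(u,v)$ and $(u',v')$ in $\vec D$ demand opposite arcs. Then $v'\in N_G[u]$ and $v\in N_G[u']$. The two pairs are distinct, since $v\notin N_G[u]$, and so they belong to different non-edges. Now $(u,v)$ is linked to $(v',u')$. This forces $(v',u')\in\vec D$, a contradiction. The demands therefore extend to a tournament $T$.

Put $f=\sum_u\ell_u\chi_{N_G[u]}$ and $g=0$. Then
$$F(T)=\sum_{(u,v):\ N_G[u]\subseteq N^-(v)}\ell_u\ell_v,\tag{5}$$
which is at least the cost of $D$. Let $\pi:[n]\to[n]$ be the ordering from Theorem 2, and define
$$I_u:=\Big[\pi(u),\ \max_{s\in N_G[u]}\pi(s)\Big].$$
For $\pi(u)<\pi(v)$, the intervals $I_u$ and $I_v$ are disjoint exactly if all of $N_G[u]$ precedes $v$. In particular, they intersect whenever $uv$ is an edge of $G$, so they represent a supergraph. By (5), its non-edges have total cost $F(\pi)\ge F(T)$. The added edges thus cost no more than the non-edges outside $D$. $\square$

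The two equalities contain no additive constant, so both approximation ratios and budgets transfer.

**Theorem 5** *The following hold for COA and for IC, where $N$ is the number of matrix entries or of vertices, respectively.*

(a) *For product costs, the cost of the added ones or edges has a randomized polynomial-time $O(\sqrt{\log N})$-approximation.*

(b) *For unit costs and a budget of $k$ changes, there is a randomized polynomial kernel. That is, one can compute in randomized polynomial time an instance of the same problem, of size $k^{O(1)}$, that is equivalent to the input with probability at least $2/3$.*

(c) *For unit costs and a budget of $k$ changes, the problem is solvable in time $2.3146^kN^{O(1)}$.*

**Proof** By Theorems 3 and 4 and Observation 2, each instance reduces to odd cycle transversal on $N^{O(1)}$ vertices with the same optimum. Solutions convert back in polynomial time without an increase in cost. Parts (a) and (c) follow from Theorem 1.

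For (b), Theorem 1(b) gives an odd cycle transversal instance of size $k^{O(1)}$. That problem belongs to NP, while COA and IC are NP-complete [2, SR16 and GT35]. A polynomial-time many-one reduction therefore turns the small instance into one of the original problem, again of size $k^{O(1)}$. $\square$

Part (a) implies the same ratio for the total number of ones or edges. It also gives an $O(\sqrt{\log n})$-approximation of (4) for arbitrary nonnegative lengths and weights.

We next bound what the triangle inequalities achieve on their own. For a zero $(r,z)$, let
$$\delta_{rz}:=\max_{s,s'\in S_r}\rho(sz,s'z).$$
Let $\mathrm{LP}$ be the minimum of $\sum_{(r,z)}w_r\ell_z\delta_{rz}$ subject to the standard linearization and (1). This is a linear program of polynomial size. For facility layout, its objective is (4).

**Theorem 6** *For COA with product costs and $n\ge2$ columns,*
$$\mathrm{LP}\le\mathrm{OPT}\le8(1+2\ln n)\,\mathrm{LP}.$$
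*The same holds if the equations (2) are added.*

**Proof** At a linear ordering, $\delta_{rz}$ indicates that $(r,z)$ is inner. This proves the first inequality.

For the second, we round a feasible point by a random partition in the manner of [20]. Draw $t$ uniformly from $[1/8,1/4]$. Independently, order the pairs $c=(i,j)$ with $i<j$ uniformly at random, and call them centres. Put $\bar\rho(p,c):=\min\{\rho(p,c),1-\rho(p,c)\}$. Assign each ordered pair $p$ to the first centre $c$ with $\bar\rho(p,c)\le t$, and make $p$ an arc if $\rho(p,c)\le t$. The pairs $p$ and $\bar p$ have the same centre, and exactly one becomes an arc. We thus obtain a tournament.

Fix a zero $(r,z)$, and let $Q=\{(s,z):s\in S_r\}$ and $\delta=\delta_{rz}$. We claim that the zero is inner with probability at most $8(1+2\ln n)\delta$. This is trivial for $\delta\ge1/2$, so assume $\delta<1/2$.

If all members of $Q$ have the same centre, the zero is outer. Otherwise two of them would be at distance at least $1-2t\ge1/2$ by (1).

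Number the centres $c_1,c_2,\dots$ by nondecreasing $e_j:=\min_{p\in Q}\bar\rho(p,c_j)$. Suppose that $c_j$ is the first centre in the random order to receive a member of $Q$, but does not receive all of $Q$. Then $e_j\le t<e_j+\delta$ by (1), and $c_j$ precedes $c_1,\dots,c_{j-1}$ in the random order. This has probability at most $8\delta/j$. Summing over $j\le\binom n2$ proves the claim.

Some tournament therefore has inner zeros of cost at most $8(1+2\ln n)\mathrm{LP}$. Its outer zeros are balanced, and Theorem 3 completes the proof. $\square$

Finally, we examine the limits of these results. For product costs, the reduction to odd cycle transversal can be reversed. The geometric weights below follow an idea used for scheduling in [21].

**Theorem 7** *Let $H$ be a graph whose smallest odd cycle transversal has size $\kappa$, and let $0<\eta<1$ be rational. One can construct in polynomial time instances of COA and of IC with product costs such that the optimum is at most $\kappa+\eta$, and every solution of cost $C$ yields an odd cycle transversal of $H$ of size at most $C$.*

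**Proof** Remove isolated vertices, let $V(H)=[h]$, and put $K=\lceil2h^2/\eta\rceil$. Define an $h\times h$ matrix by $M_{ij}=1$ if and only if $j>i$ or $ij\in E(H)$. Give row $i$ the weight $K^{-i}$ and column $j$ the weight $K^j$.

The diagonal zeros cost one, and every other zero costs at most $1/K$. Two diagonal zeros $(i,i)$ and $(j,j)$ are never joined positively. They are joined negatively exactly if $M_{ij}=M_{ji}=1$, that is, if $ij\in E(H)$.

For IC, take an independent set $a_1,\dots,a_h$ and a clique $b_1,\dots,b_h$, numbered in this order. Give $a_i$ the weight $K^{-i}$ and $b_j$ the weight $K^j$, and join them if $M_{ij}=1$. The non-edges $a_ib_i$ cost one, and all others cost at most $1/K$. For $i\ne j$, the pair $(a_i,b_i)$ is not linked to $(a_j,b_j)$. It is linked to $(b_j,a_j)$ exactly if $M_{ij}=M_{ji}=1$.

In both signed graphs, the vertices of cost one thus induce a copy of $H$ with negative edges, and the remaining vertices cost at most $\eta$ in total. Theorems 3 and 4 give the bound $\kappa+\eta$. Conversely, the zeros or non-edges kept by a solution are balanced. Hence its changes of cost one form an odd cycle transversal of $H$. $\square$

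A ratio of $o(\sqrt{\log N})$ in Theorem 5(a) would therefore give such a ratio for odd cycle transversal. The product form cannot be relaxed to a sum of two products either. The following construction is inspired by the interlocking gadgets used for constrained level planarity in [22].

**Theorem 8** *Let the zero $(r,z)$ cost $w^1_r\ell^1_z+w^2_r\ell^2_z$, where all four vectors are binary. It is NP-complete to decide whether COA has a solution of cost zero, even with two ones per row.*

**Proof** Membership in NP is clear. We reduce from 3-Partition [2], in the following form: split positive integers $a_1,\dots,a_{3q}$, given in unary and with sum $qB$, into $q$ classes of sum at most $B$.

Call a column $z$ an *$i$-wall* if $\ell^i_z=1$. Each row $r$ will have $w^i_r=1$ for exactly one $i$, and we call it an *$i$-link* between its two columns. An ordering has cost zero exactly if no $i$-link passes over an $i$-wall. A *rope of capacity $c$* is a path of $2c+1$ links of types $1,2,1,\dots,2,1$ whose inner columns are new and are not walls.

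The instance consists of three parts.

* There are 2-walls $d_0,\dots,d_q$, of which only $d_0$ and $d_q$ are also 1-walls. A rope of capacity $B$ joins $d_{k-1}$ to $d_k$ for each $k\in[q]$.
* For each number $a_j$, there is a *chain* $\beta_0\alpha_1\beta_1\cdots\alpha_{a_j}\beta_{a_j}$ of 2-links on new columns. Its $\alpha$-columns are 1-walls only, and its $\beta$-columns are 2-walls only.
* The column $\beta_0$ of each chain is joined to $d_0$ and to $d_q$ by ropes of capacity $qB$.

Suppose that a valid split exists. List $d_0$, the chains of the first class, $d_1$, the chains of the second class, and so on. Chain links then join consecutive walls. The number of $\alpha$-columns between the ends of any rope is at most its capacity. Following the rope, place the ends of one 2-link immediately on either side of each such column. Put all surplus inner columns into the gap between walls that is reached last. The resulting ordering has cost zero.

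Conversely, consider an ordering of cost zero. No link passes over $d_0$ or $d_q$, so the two ropes at each $\beta_0$ force it to lie between these columns. No chain link passes over any $d_k$. Each chain thus lies entirely between $d_{k-1}$ and $d_k$ for some $k$, and we assign its number to one such class $k$.

Within a chain, $\alpha_i$ lies between $\beta_{i-1}$ and $\beta_i$, since otherwise one of its two links would pass over one of them. No other 2-wall lies between these two columns. Different $\alpha$-columns therefore occupy different gaps between consecutive 2-walls, and a 2-link of a rope passes over at most one of them. The rope from $d_{k-1}$ to $d_k$ must pass over every $\alpha$-column of class $k$, and it can do so only by 2-links. Hence each class has sum at most $B$. $\square$

## 5 Conclusion

For the supermodular objectives (3), every tournament can be turned into an ordering that is at least as good. In particular, the transitivity equations do not affect the integer optimum of single-row facility layout. With product costs, consecutive ones augmentation and interval completion become odd cycle transversal problems with the same optimum. They inherit its approximation ratio and, for unit costs, its randomized polynomial kernel.

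Theorem 7 uses exponentially large weights, so it leaves room for better ratios with unit costs. Our arguments also allow only additions. They do not cover the editing problems, in which ones or edges may be deleted as well.
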